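# Do What You Believe: The Cost of Epistemic Control When Inference-Observability Fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized control with conditional decisions is studied for requirements that cannot be met exactly. One event is controlled by $n\ge2$ supervisors, and finitely many situations calling for a decision are weighted by probabilities. Suppose that some supervisors err with probability at most $\varepsilon$. We ask how well supervisors can do, in the worst case, if they act only on nested beliefs about the legality of the event. With unrestricted nesting, the answer is exactly $\min\{(n^2-n+1)\varepsilon,1/2\}$. At depth two, the depth of the policy of Ritsuka and Rudie, it is $\Theta(\varepsilon^{1/3})$ for each $n$. For two supervisors and each depth $d\ge3$, it is $\Theta(\varepsilon^{(d-1)/(d+2)})$. For all $n$ and $d\ge2$, the best exponent falls short of one by $\Theta(\min\{n/d,1/\sqrt d\})$. The lower bounds hold for acyclic plants, and they limit how well epistemic formulae can guide the revision of a requirement.

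**Keywords:** Discrete-Event Systems · Supervisory Control · Epistemic Logic · Lower Bounds

## 1 Introduction

When devices share the control of a process, each must act on its own partial view, and a fusion rule turns their decisions into one. For discrete-event systems, the conjunctive rule was studied by Cieslak et al. (1988) and Rudie and Wonham (1992). Yoo and Lafortune (2004) added conditional decisions, which another supervisor may overrule, and Ricker and Rudie (2007) explained them in terms of knowledge.

Ritsuka and Rudie (2021) turned this explanation into a policy that can be read off a solvability condition, inference-observability. They argue that supervisors acting on knowledge solve every problem that other supervisors solve under the same rule. They also argue, by an example, that the formulae show how to revise an unsolvable problem.

This paper determines how far these two points extend. We weight the situations in which a decision is needed, and we let supervisors use degrees of belief as well as knowledge. Once errors are unavoidable, acting on beliefs has a cost. The worst-case factor is exactly $n^2-n+1$ for beliefs of unrestricted depth, and it is unbounded at every fixed depth. Two levels of reasoning suffice for exact control, yet with two supervisors every further level improves the exponent of the error.

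Related work on supervisory control treats deeper inference (Kumar and Takai, 2007), achievable sub- and superlanguages (Takai and Kumar, 2008), comparison of fusion rules (Ritsuka and Rudie, 2022), and undecidability (Yin, 2026). To our knowledge, none of it compares the error of epistemic policies with the least possible error.

The closest methods come from other fields. Ely and Pęski (2006) showed that observations inducing the same belief hierarchy can differ strategically. Kajii and Morris (1997) bounded the effect of rare events on higher-order beliefs. Linear programs give robust algorithms for certain constraint problems (Kun et al., 2012) and describe the power of anonymous agents (Barto and Butti, 2022). Our factor $n^2-n+1$ is akin to an integrality gap in that setting. Modal depth corresponds to rounds of distributed computation (Hella et al., 2015), and our finite-depth lower bounds build on the cluster trees of Kuhn, Moscibroda and Wattenhofer (2016); see also Coupette and Lenzen (2021). Cluster trees hide a good vertex cover. Conditional control has two interacting layers of decisions, and the new work lies in dividing the hiding between the layers and among the supervisors, and in proving matching upper bounds.

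## 2 Preliminaries

We describe the control problem, then the logic, and then the configurations that prevent exact control.

### 2.1 Decentralized Control with Conditional Decisions

Let $G$ be a plant and $E$ a subautomaton describing legal behaviour. Fix an event $\sigma$ controlled by supervisors $1,\dots,n$, where $n\ge2$. Supervisor $i$ observes through a projection $P_i$. A decision is needed after each $s\in L(E)$ with $s\sigma\in L(G)$. Call such a string *good* if $s\sigma\in L(E)$, and *bad* otherwise.

**Definition 2.1.** A *structure* consists of a finite set $W$ of worlds, each labelled good or bad, equivalence relations $\sim_1,\dots,\sim_n$ on $W$, and a probability measure $\mu$ that is positive on every world. The classes $[w]_i$ of $\sim_i$ are called *$i$-classes*.

Any finite weighted set of good and bad strings is a structure, with $s\sim_i s'$ when $P_i(s)=P_i(s')$. Another example is the finite Kripke structure of Ritsuka and Rudie (2021), weighted and restricted to the legal worlds where $\sigma$ is possible. Its classes correspond to observer states. For tree-shaped plants the two constructions agree.

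Every structure arises from a tree-shaped plant. For each $w\in W$, take a branch
$$h_w\,a_{1,[w]_1}\cdots a_{n,[w]_n}\,\sigma .$$
Here $h_w$ is unobservable, only supervisor $i$ observes the events $a_{i,C}$, and only $\sigma$ is controllable. The last transition is illegal exactly when $w$ is bad. We may therefore work with structures throughout.

A *supervision* chooses a default, **enable** or **disable**, and assigns to each class of each supervisor one of the decisions **on**, **off**, **weak on**, **weak off**, **abstain**. We use the fusion rule of Ritsuka and Rudie (2021):

- If **on** or **off** is issued, it decides.
- Otherwise, if a weak decision is issued, it decides.
- Otherwise, the default applies.

Opposite decisions at the deciding level leave the result undefined.

A supervision *errs* at a world unless the result is **enable** at a good world or **disable** at a bad one. Its *error* is the measure of the set of worlds where it errs. Let $\mathrm{opt}$ be the least error of any supervision.

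### 2.2 Epistemic Logic with Beliefs

Formulae are built from the atom *good*, Boolean connectives, and operators $B_i^p$. The formula $B_i^p\phi$ holds at $w$ when $\mu(\phi\mid[w]_i)\ge p$ (Monderer and Samet, 1989; Fagin and Halpern, 1994). Knowledge is the case $K_i=B_i^1$. The *depth* of a formula is the nesting depth of these operators.

It is convenient to collect all beliefs of one depth into a type, as in Mertens and Zamir (1985).

**Definition 2.2.** Let $\tau_i^0$ be constant. Put
$$\omega^d(w)=\big(\text{label of }w,\ \tau_1^d(w),\dots,\tau_n^d(w)\big),$$
and let $\tau_i^{d+1}(w)$ be the distribution of $\omega^d$ under $\mu(\cdot\mid[w]_i)$. A supervision has *depth $d$* if each supervisor $i$ decides as a function of its *type* $\tau_i^d$.

By induction, $\tau_i^{d+1}$ determines $\tau_i^d$. Also by induction, the sets defined in a given structure by formulae of depth at most $d$ are exactly those determined by $\omega^d$. Thus a supervision has depth $d$ exactly when each supervisor $i$ acts on Boolean combinations of formulae $B_i^p\phi$ of depth at most $d$. The policy of Ritsuka and Rudie has depth two.

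Let $\mathrm{err}_d$ be the least error at depth $d$, and let $\mathrm{err}_\infty=\min_d\mathrm{err}_d$. We study
$$F_{n,d}(\varepsilon)=\sup\{\mathrm{err}_d:\text{ structures with $n$ supervisors and }\mathrm{opt}\le\varepsilon\}.$$

Let $\mathcal A_j$ be the partition of $W$ by the value of $\omega^j$. For $j\ge1$, let $\mathcal A_{i,j}$ be the partition by the value of $(\tau_i^j,\omega^{j-1})$. Then $\mathcal A_j$ refines $\mathcal A_{i,j}$, which refines $\mathcal A_{j-1}$. The label is constant on each cell. Write $\mathcal A(w)$ for the cell of $\mathcal A$ containing $w$.

**Lemma 2.3.** *If $V$ is a union of $i$-classes, then $\mu(V\mid\mathcal A_{i,j}(w))$ depends only on $\tau_i^j(w)$.*

*Proof.* All $i$-classes of type $\tau=\tau_i^j(w)$ give the same conditional probability to the value $\omega^{j-1}(w)$. The cell therefore takes the same fraction of each such class. Hence the probability in question is $\mu(V\mid\tau_i^j=\tau)$. ∎

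### 2.3 Obstructions to Inference-Observability

Call a supervision *normal* if its default is **enable** and it uses only **on**, **weak off** and **abstain**. It disables exactly when someone issues **weak off** and nobody issues **on**.

Given any supervision with default **enable**, replace **off** by **weak off** and **weak on** by **abstain**. Every defined result is preserved, and so is the depth. The other default is handled by exchanging good with bad and each decision with its opposite. For upper bounds we may thus assume that an optimal supervision is normal.

For a normal supervision, let $X_i$ and $Y_i$ be the sets of worlds where $i$ issues **on** and **weak off**, respectively. Let $N$ be the set where the supervision errs. Then
$$\text{bad}\subseteq N\cup\bigcup_iY_i,\qquad \text{good}\cap Y_i\subseteq N\cup\bigcup_{k\ne i}X_k,\qquad \text{bad}\cap X_k\subseteq N. \tag{1}$$

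**Definition 2.4.** The tree $T$ has a bad node $r$, good nodes $g_1,\dots,g_n$, and bad nodes $b_{ik}$ for $k\ne i$. Its edges are $u_i=\{r,g_i\}$, owned by supervisor $i$, and $v_{ik}=\{g_i,b_{ik}\}$, owned by supervisor $k$.

A *$d$-obstruction* is a family of worlds $(w_e)_{e\in T}$, not necessarily distinct, such that $w_e$ has the label of $e$, and $\tau_i^d(w_e)=\tau_i^d(w_{e'})$ whenever $i$ owns the edge $\{e,e'\}$.

The tree has $n$ good nodes and $n^2-n+1$ bad nodes. The next lemma is the solvability argument of Yoo and Lafortune (2004) and Ritsuka and Rudie (2021), applied to types.

**Lemma 2.5.**

*(a) A depth-$d$ supervision with default **enable** errs at some member of every $d$-obstruction.*

*(b) If $Z\subseteq W$ meets every $d$-obstruction, then some normal depth-$d$ supervision errs only inside $Z$.*

*Proof.* (a) We may assume that the supervision is normal. If it errs at no member, (1) gives $w_r\in Y_i$ for some $i$. Then $w_{g_i}\in Y_i$, so $w_{g_i}\in X_k$ for some $k\ne i$. Hence $w_{b_{ik}}\in X_k$, which is an error.

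(b) Ignore the worlds in $Z$. At type $\tau$, supervisor $i$ issues **on** if no remaining bad world has $\tau_i^d=\tau$. Otherwise it issues **weak off** if, at each remaining good world with $\tau_i^d=\tau$, another supervisor issues **on**. Otherwise it abstains.

Every remaining good world is enabled. At a remaining bad world $w_r$, nobody issues **on**. If everybody abstains there, the failed tests supply worlds $w_{g_i}$ and $w_{b_{ik}}$ that complete a $d$-obstruction outside $Z$. This is impossible, so $w_r$ is disabled. ∎

## 3 Bounding the Error of Epistemic Supervisors

We write $x\lesssim y$ if $x\le cy$ for a constant $c>0$ depending only on $n$ and $d$. We write $x\asymp y$ if $x\lesssim y$ and $y\lesssim x$.

**Theorem 3.1.** *Let $n\ge2$ and $0<\varepsilon\le1$.*

1. *$F_{n,\infty}(\varepsilon)=\min\{(n^2-n+1)\varepsilon,\ 1/2\}$.*
2. *$F_{n,2}(\varepsilon)\asymp\varepsilon^{1/3}$.*
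3. *For $d\ge3$, $F_{2,d}(\varepsilon)\asymp\varepsilon^{(d-1)/(d+2)}$.*
4. *For $d\ge2$ and $\lambda=\min\{n/(d-1),\,1/\sqrt{d-1}\}$,*
$$\varepsilon^{1/(1+\lambda/6)}\lesssim F_{n,d}(\varepsilon)\lesssim\varepsilon^{1/(1+6\lambda)} .$$

**Remark 3.2.** By part 4, no fixed depth keeps the error within a constant factor of $\mathrm{opt}$. For $0<\xi\le1$, the depth needed to guarantee error $O(\varepsilon^{1/(1+\xi)})$ is $\Theta(\min\{n/\xi,1/\xi^2\})$, with absolute constants. Adding supervisors thus increases the required depth until $n$ is about $1/\xi$.

Section 3.1 proves part 1, and Section 3.2 gives an explicit policy for the upper bound in part 2. Section 3.3 proves the lower bounds in parts 2–4. Sections 3.4 and 3.5 prove the remaining upper bounds.

In each upper-bound proof, $X_i,Y_i,N$ refer to a fixed normal supervision with $\mu(N)\le\varepsilon$.

### 3.1 Allowing Unrestricted Depth

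Informally, we average the errors of the fixed supervision over worlds that no formula distinguishes. We then give up the requirement where this average is large. A single threshold would yield the factor $n^2+1$. We use two coupled thresholds, as in the rounding of covers in partite hypergraphs (Aharoni et al., 1996).

*Proof of Theorem 3.1(1).* Put $\Gamma=n^2-n+1$. Constant decisions achieve error at most $1/2$.

Since $W$ is finite, there is a $d$ with $\mathcal A_d=\mathcal A_{d-1}$. Then $\mathcal A_{i,d}=\mathcal A_d$ for every $i$. Put $z(w)=\mu(N\mid\mathcal A_d(w))$.

Consider a $d$-obstruction. By Lemma 2.3, $Y_i$ has the same conditional probability $y_i$ in the cells of $w_r$ and $w_{g_i}$. Likewise $X_k$ has the same conditional probability $x_{ik}$ in the cells of $w_{g_i}$ and $w_{b_{ik}}$. By (1),
$$1\le z(w_r)+\sum_iy_i,\qquad y_i\le z(w_{g_i})+\sum_{k\ne i}x_{ik},\qquad x_{ik}\le z(w_{b_{ik}}).$$
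Hence $\sum_ez(w_e)\ge1$.

Draw $\theta$ uniformly from $(0,1)$. Let $Z$ contain the bad worlds with $z\ge\theta/\Gamma$ and the good worlds with $z\ge(1-\theta)/n$. An obstruction missing $Z$ would have $\sum_ez(w_e)<1$, so none does. Since $n\le\Gamma$,
$$\mathbb E\,\mu(Z)\le\Gamma\sum_w\mu(w)z(w)=\Gamma\mu(N).$$
Lemma 2.5(b) gives the upper bound.

For the lower bound, take the following worlds in $\{1,2,3\}^n$. Supervisor $i$ observes coordinate $i$.

| Label | World | Weight |
|---|---|---|
| bad | $(1,\dots,1)$ | $1$ |
| good | one coordinate $1$, the others $2$ | $1$ each |
| bad | one coordinate $2$, the others $3$ | $n-1$ each |
| good | $(3,\dots,3)$ | $(n-1)^2$ |

Each label has total weight $\Gamma$. Issuing **on**, **weak off**, **abstain** upon observing $1,2,3$ errs only at $(1,\dots,1)$. After normalization, $\mathrm{opt}\le1/(2\Gamma)$.

Every class has equal good and bad weight, namely $1$, $n-1$ or $(n-1)^2$. By induction, every $\tau_i^d$ is constant. A supervision of any depth therefore has a constant result and error at least $1/2$. This would hold under any fusion rule.

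If $\varepsilon<1/(2\Gamma)$, scale these worlds to total mass $2\Gamma\varepsilon$, and put the remaining mass on a good world whose classes are singletons. ∎

### 3.2 Softening the Knowledge-Based Policy

At depth two, the best order of error is attained by replacing knowledge with strong belief.

**Proposition 3.3.** *Suppose a normal supervision has error at most $\varepsilon\ge0$, and let $0<\theta<1$. With default **enable**, let supervisor $i$ issue the first applicable decision:*

- ***on** if $B_i^{1-\theta}\,\mathrm{good}$;*
- ***weak off** if $B_i^{1-\theta}\big(\mathrm{good}\Rightarrow\bigvee_{k\ne i}B_k^{1-\theta}\,\mathrm{good}\big)$;*
- ***abstain**.*

*The error is at most $2n\theta+\varepsilon+n\varepsilon/\theta+n^2\varepsilon/\theta^2$.*

*Proof.* The bad worlds where someone issues **on** have mass at most $n\theta$. So do the good worlds that are disabled. It remains to bound the bad worlds where everybody abstains.

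Let $U$ be the union, over $k$, of the $k$-classes in $X_k$ at which the new policy does not issue **on**. More than a fraction $\theta$ of each such class is bad, and so lies in $N$. Hence $\mu(U)\le n\varepsilon/\theta$.

Now take an $i$-class in $Y_i$ where the new policy abstains. More than a fraction $\theta$ of it consists of good worlds where no other supervisor issues **on**. By (1), these worlds lie in $N\cup U$. Summed over $i$, such classes have mass at most $n(\varepsilon+n\varepsilon/\theta)/\theta$. By (1) again, a bad world where everybody abstains lies in one of these classes or in $N$. ∎

For $0<n\varepsilon<1$, the choice $\theta=(n\varepsilon)^{1/3}$ gives error at most $5n^{4/3}\varepsilon^{1/3}$. For $n\varepsilon\ge1$ this bound is trivial. This proves the upper bound in Theorem 3.1(2).

### 3.3 Hiding an Obstruction

We grow a separate component around each node of $T$. The starting worlds will form a $d$-obstruction, so a depth-$d$ supervision with default **enable** must err at one of them. A supervision that can use its observations freely will err only at much lighter worlds. A schedule specifies where the weights drop.

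**Definition 3.4.** A *schedule of gain $a>0$* consists of functions $\rho,\gamma_i,\kappa_i:\{-1,\dots,d\}\to[0,1]$, for $1\le i\le n$, with two properties.

First, $\kappa_i$, $\rho-\kappa_i$ and $\gamma_i-\kappa_i$ are nonincreasing. In particular, so are $\rho$ and $\gamma_i$.

Second, each $h\in\{0,\dots,d\}$ is served by at least two supervisors. Here $i$ *serves* $h$ if, for all $1\le h'<h$,
$$[\rho(h-1)-\rho(h)]+[\kappa_i(h')-\kappa_i(h-1)]+[\gamma_i(h'-2)-\gamma_i(h')]\ge a. \tag{2}$$

Each bracket in (2) is nonnegative, and every supervisor serves $0$ and $1$.

**Lemma 3.5.** *If there is a schedule of gain $a$, then $F_{n,d}(\varepsilon)\gtrsim\varepsilon^{1/(1+a)}$.*

*Proof.* **Construction.** Fix $\beta\ge1$. For $0\le h<d$, define
$$\begin{aligned}
p(u_i,r,h)&=\beta^{\rho(h)-\kappa_i(h)}, & p(u_i,g_i,h)&=\beta^{\gamma_i(h)-\kappa_i(h)},\\
p(v_{ik},g_i,h)&=\beta^{\gamma_i(h-1)}, & p(v_{ik},b_{ik},h)&=1.
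\end{aligned}$$
All four are nonincreasing in $h$.

Each world will be a copy of a node of $T$, carrying that node's label, a rank and a mass. Begin with one *seed* for each node, of rank $d$ and mass $1$.

Process every world $x$ as follows. Say it is a copy of $e$ with rank $h$ and mass $m$. For each edge $c$ at $e$, except the kind of the class in which $x$ was created, open a new class $C$ containing $x$. (For a seed there is no exception.) This class belongs to the owner of $c$, and has *kind* $c$, *rank* $h$ and *head* $x$.

If $h=0$, nothing more is added to $C$. If $h\ge1$, put $s_C=m/p(c,e,h-1)$. For each $e'\in c$ and $0\le h'<h$ with $(e',h')\ne(e,h-1)$, create in $C$ a copy of $e'$ of rank $h'$ and mass
$$\begin{cases}s_C\,p(c,e',h') & \text{if }h'=h-1,\\ s_C\,[p(c,e',h')-p(c,e',h'+1)] & \text{if }h'<h-1.\end{cases}$$
Omit worlds of mass zero. Finally, each copy of $b_{ik}$ forms a *private* singleton class for every supervisor other than $k$.

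Ranks decrease, so the number of worlds is bounded in terms of $n$ and $d$. By telescoping, for $0\le j<h$ and $e'\in c$,
$$\text{the copies of $e'$ in $C$ of rank at least $j$ have total mass }s_C\,p(c,e',j). \tag{3}$$

**The seeds form a $d$-obstruction.** We show by induction on $j$ that two classes $C,C'$ of the same kind and of rank at least $j$ have the same depth-$j$ type. This is trivial for $j=0$. Let $j\ge1$.

Every non-private class containing a world has at least that world's rank. The types of a private class are determined, depth by depth, by the label and the non-private type of its world. So by the induction hypothesis, copies of one node of rank at least $j-1$ agree on $\omega^{j-1}$. By (3), these copies have the same total conditional mass in $C$ as in $C'$.

The members of rank below $j-1$ come in pairs $x\in C$, $x'\in C'$ with the same node, rank and conditional mass. The parts grown from $x$ and $x'$ are isomorphic and have proportional masses. They are attached to the rest only through $C$ and $C'$, whose types agree up to depth $j-1$. An induction on $t\le j-1$ therefore shows that corresponding worlds in the two parts agree on $\omega^t$. In particular, $x$ and $x'$ agree on $\omega^{j-1}$.

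Thus $\omega^{j-1}$ has the same distribution in $C$ and $C'$, as required. Taking $j=d$ shows that the seeds form a $d$-obstruction.

**No world is heavier than $\beta$.** We claim that rank-$h$ copies of $r$, $g_i$ and $b_{ik}$ have masses at most
$$\beta^{\rho(h)},\qquad\beta^{\gamma_i(h-1)},\qquad 1,$$
respectively. This holds for the seeds. Suppose it holds for the head of a class $C$ of rank $h\ge1$. Then $s_C\le\beta^{\kappa_i(h-1)}$ if the kind is $u_i$, and $s_C\le1$ if the kind is $v_{ik}$. A world created in $C$ has mass at most $s_C\,p(c,e',h')$. The claim follows for it because $\kappa_i$ and $\gamma_i$ are nonincreasing.

**A normal supervision with small error.** *Mark* a class of kind $u_i$ if its head is a copy of $r$ and $i$ serves its rank. Issue **weak off** at marked and private classes. Issue **on** at a class of kind $v_{ik}$ if its head is a copy of $g_i$ created in a marked class. Abstain elsewhere.

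A copy of $r$ heads classes for all but at most one supervisor. Two supervisors serve its rank, so one of these classes is marked. None of its classes issues **on**, and it is correctly disabled.

A copy of $g_i$ receives **weak off** only if it was created in a marked class. In that case it also receives **on**. It is therefore correctly enabled.

A copy of $b_{ik}$ is correctly disabled unless its class of kind $v_{ik}$ issues **on**. In that case the head of the class is a copy of $g_i$ of rank $h'\ge1$, created in a marked class of rank $h>h'$. The mass of this head is at most
$$\beta^{\rho(h)-\rho(h-1)+\kappa_i(h-1)-\kappa_i(h')+\gamma_i(h')}.$$
The copy of $b_{ik}$ has at most this mass divided by $\beta^{\gamma_i(h'-2)}$. By (2), that is at most $\beta^{-a}$.

**Excluding the other default.** Add a separate copy of $T$ with all labels reversed and every world of mass $\beta$. Its classes are the edges of $T$ and the private singletons. Abstaining at each $u_i$, issuing **weak off** at each $v_{ik}$, and issuing **on** at the singletons makes no error there. By the mirror image of Lemma 2.5(a), every depth-$d$ supervision with default **disable** errs somewhere in this component.

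The total mass is $\asymp\beta$. After normalization,
$$\mathrm{opt}\lesssim\beta^{-1-a},\qquad \mathrm{err}_d\gtrsim\beta^{-1}.$$
Take $\beta$ to be a sufficiently large constant multiple of $\varepsilon^{-1/(1+a)}$. ∎

*Proof of the lower bounds in Theorem 3.1(2)–(4).* Put $D=d-1$. We give a schedule for each part.

*Part 2.* Let $\kappa_i=0$, $\rho(h)=\mathbf 1[h\le1]$ and $\gamma_i(h)=\mathbf 1[h\le0]$. The only case of (2) is $h=2$, $h'=1$, and the gain is $2$.

*Part 3.* Put $a=3/D$ and $m=\lfloor D/2\rfloor$. Let $\kappa_i=0$ and
$$\gamma_i(h)=\max\{0,\ 1-\lceil h/2\rceil/m\}.$$
The last bracket in (2) equals $1/m$ for $1\le h'\le2m$. Define $\rho$ by $\rho(d)=0$ and
$$\rho(h-1)-\rho(h)=\begin{cases}0&\text{if }h\le1,\\ a-1/m&\text{if }2\le h\le2m+1,\\ a&\text{if }h=2m+2=d.\end{cases}$$
These differences are nonnegative because $D\le3m$. Their sum is $Da-2=1$. Every supervisor serves every rank, so the gain is $3/D$.

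*Part 4.* Here the supervisors take turns. Put
$$q=\min\{\lfloor n/2\rfloor,\lfloor\sqrt D\rfloor\},\qquad s=\lceil D/q\rceil\ge q,\qquad a=1/s.$$
For $1\le\ell\le q$, let $t_\ell=1+(\ell-1)s$ and $J_\ell=\{t_\ell,\dots,t_\ell+s-1\}$. These blocks cover $\{1,\dots,D\}$. Let $\rho(h)=a\,|\{\ell:h<t_\ell\}|$. For $i\in\{2\ell-1,2\ell\}$, let
$$\kappa_i(h)=a\,\mathbf 1[h<t_\ell],\qquad \gamma_i(h)=a\,|\{t\in J_\ell:h<t\}|.$$
For $i>2q$, let $\kappa_i=\gamma_i=0$.

All values lie in $[0,1]$. Subtracting $\kappa_i$ from $\rho$ or $\gamma_i$ removes at most one term from a sum of nonincreasing functions, so monotonicity holds.

If $h-1\in J_\ell$, then supervisors $2\ell-1$ and $2\ell$ serve $h$. Indeed, the middle bracket of (2) equals $a$ when $h'<t_\ell$, and the last bracket is at least $a$ when $h'\in J_\ell$. Finally, $a\ge q/(2D)\ge\lambda/6$. ∎

### 3.4 Bounding What Can Be Hidden

Informally, the construction above hides a decision by making it rare among worlds that look alike at a smaller depth. Each such step uses up probability mass. We now show that in every structure this limits the amount of hiding.

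Let $\delta$ be the least error of a normal depth-$d$ supervision, and assume $\delta>0$. Put
$$M=(n^2+1)/\delta,\qquad\eta=M\varepsilon .$$
To prove $\delta\lesssim\varepsilon^{1/(1+a)}$, it suffices to prove
$$1/\eta\lesssim M^a. \tag{4}$$
Since $M\ge1$, we may assume that $\eta$ is below any fixed positive constant depending on $n$ and $d$.

In what follows, partitions range over $\{W\}$, $\mathcal A_j$ and $\mathcal A_{i,j}$ with $j\le d$. Events range over $W,N,X_i,Y_i$ and their complements. For an obstruction $(w_e)$, write $\mu_e(V\mid\mathcal A)=\mu(V\mid\mathcal A(w_e))$.

**Lemma 3.6.** *There are a $d$-obstruction and numbers $0<\varphi_e(\mathcal A)\le M$, with $\varphi_e(\{W\})=1$, for which the following holds. If $\mathcal A$ refines $\mathcal B$ and $\Lambda_e(\mathcal A,\mathcal B)=\varphi_e(\mathcal A)/\varphi_e(\mathcal B)$, then for every node $e$ and event $V$,*
$$\mu_e(V\mid\mathcal A)\lesssim\Lambda_e(\mathcal A,\mathcal B)\,\mu_e(V\mid\mathcal B). \tag{5}$$

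*Proof.* Give the $d$-obstructions nonnegative weights such that, for each cell $S$ of $\mathcal A_d$, those meeting $S$ have total weight at most $\mu(S)$. Choose the weights to maximize their sum $y$. The union $Z$ of the cells where equality holds meets every obstruction. By Lemma 2.5(b),
$$\delta\le\mu(Z)\le(n^2+1)y.$$

Draw an obstruction with probability proportional to its weight. Then $\Pr(w_e\in S)\le M\mu(S)$ for every cell $S$ of $\mathcal A_d$, and hence for every union of such cells. Let $\varphi_e(\mathcal A)$ be the value of the function $S\mapsto\Pr(w_e\in S)/\mu(S)$ at the drawn cell $\mathcal A(w_e)$.

Consider the random ratio
$$\frac{\mu_e(V\mid\mathcal A)}{\Lambda_e(\mathcal A,\mathcal B)\,\mu_e(V\mid\mathcal B)} .$$
If the denominator vanishes, so does the numerator, and we read the ratio as zero. Its expectation is at most
$$\sum_{\substack{S'\in\mathcal B\\ V\cap S'\ne\emptyset}}\ \sum_{\substack{S\in\mathcal A\\ S\subseteq S'}}\frac{\mu(V\cap S)}{\mu(V\cap S')}\Pr(w_e\in S')\le1 .$$
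The number of these ratios is bounded in terms of $n$ and $d$. For some obstruction, their sum is at most that number. ∎

Fix this obstruction. Taking $V=W$ in (5) gives $\Lambda_e\gtrsim1$. In particular $\varphi_e\gtrsim1$, so $\Lambda_e\lesssim M$. Since the ratios telescope, we obtain:

> **Budget.** Along a chain of refinements, a product of factors $\Lambda_e$ over non-overlapping segments is $\lesssim M$.

Taking $V=N$ and $\mathcal B=\{W\}$ gives $\mu_e(N\mid\mathcal A)\lesssim\eta$. With (1) and Lemma 2.3, it follows for $1\le j\le d$ that
$$\mu_{g_i}(X_k\mid\mathcal A_{k,j})=\mu_{b_{ik}}(X_k\mid\mathcal A_{k,j})\lesssim\eta. \tag{6}$$

*Proof of the upper bound in Theorem 3.1(4).* Fix $2\le j\le d$. By (1), and since $\eta$ is small, some $i$ satisfies $\mu_r(Y_i\mid\mathcal A_j)\gtrsim1$. For this $i$ and every $2\le t\le j$, (5) and Lemma 2.3 give
$$1\lesssim\Lambda_r(\mathcal A_j,\mathcal A_{i,t})\,\mu_{g_i}(Y_i\mid\mathcal A_{i,t}).$$
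By (1), (5) and (6),
$$\mu_{g_i}(Y_i\mid\mathcal A_{i,t})\lesssim\eta+\eta\sum_{k\ne i}\Lambda_{g_i}(\mathcal A_{i,t},\mathcal A_{k,t-1}).$$
Since all factors are $\gtrsim1$, we may lengthen the segments to obtain
$$1/\eta\lesssim\Lambda_r(\mathcal A_j,\mathcal A_{t-1})\,\Lambda_{g_i}(\mathcal A_t,\mathcal A_{t-2})\qquad(2\le t\le j). \tag{7}$$
Here $i$ depends on $j$ but not on $t$. We use (7) in two ways, with $D=d-1$.

First, take $t=j$ and multiply over $j=2,\dots,d$. The factors at $r$ contribute $\lesssim M$. Those at each $g_i$ contribute $\lesssim M^2$, by applying the budget to even and odd $j$ separately. So (4) holds with $a=(2n+1)/D\le6n/D$.

Second, let $m=\lfloor\sqrt D\rfloor$. By the budget, some $j\in\{1+m,1+2m,\dots,1+m^2\}$ has $\Lambda_r(\mathcal A_j,\mathcal A_{j-m})\lesssim M^{1/m}$. For this $j$, multiply (7) over $t=j-m+1,\dots,j$. Only one $g_i$ occurs, so $\eta^{-m}\lesssim M\cdot M^2$. Thus (4) holds with $a=3/m\le6/\sqrt D$. ∎

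### 3.5 Sharpening the Bound for Two Supervisors

For two supervisors $T$ is a path. A parity argument lets us use the budget of each inner node only once.

*Proof of the upper bound in Theorem 3.1(3).* Keep the obstruction of Section 3.4. List the nodes as
$$(e_0,\dots,e_4)=(b_{12},g_1,r,g_2,b_{21}).$$
For $t=1,\dots,4$, edge $t$ joins $e_{t-1}$ to $e_t$. The owners are $2,1,2,1$. Let $\mathcal C(t,j)=\mathcal A_{i,j}$, where $i$ owns edge $t$, and put
$$R_1=W\setminus X_2,\quad R_2=W\setminus Y_1,\quad R_3=Y_2,\quad R_4=X_1.$$
By (1), for $t=1,2,3$, a world with the label of $e_t$ that lies in $R_t\setminus N$ also lies in $R_{t+1}$.

By Lemma 2.3, we may define
$$x(t,j)=\mu_{e_{t-1}}(R_t\mid\mathcal C(t,j))=\mu_{e_t}(R_t\mid\mathcal C(t,j)),\qquad \bar x=1-x.$$
By (6), $x(4,j)\lesssim\eta$ and $\bar x(1,j)\lesssim\eta$. For $t=1,2,3$ and $1\le j<d$, (5) gives
$$\begin{aligned}
x(t,j+1)+\eta&\lesssim\Lambda_{e_t}\big(\mathcal C(t,j+1),\mathcal C(t+1,j)\big)\,\big(x(t+1,j)+\eta\big),\\
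\bar x(t+1,j+1)+\eta&\lesssim\Lambda_{e_t}\big(\mathcal C(t+1,j+1),\mathcal C(t,j)\big)\,\big(\bar x(t,j)+\eta\big).
\end{aligned}$$
Call these a *right step* from position $(t,j+1)$ to $(t+1,j)$ and a *left step* from $(t+1,j+1)$ to $(t,j)$. The *cost* of a step is its factor $\Lambda_{e_t}$.

We form runs of steps, each with product of costs $\gtrsim1/\eta$. For each $4\le j\le d$, take three right steps from $(1,j)$ and three left steps from $(4,j)$. The relevant probability is $\gtrsim1$ at the start and $\lesssim\eta$ at the end. This gives $2(d-3)$ runs.

There is one more run for each $t=1,2,3$. In the cell $\mathcal A_d(w_{e_t})$, either $R_{t+1}$ or $W\setminus R_t$ has conditional probability $\gtrsim1$. By (5),
$$1\lesssim\Lambda_{e_t}\big(\mathcal A_d,\mathcal C(t+1,d)\big)\,x(t+1,d)\quad\text{or}\quad 1\lesssim\Lambda_{e_t}\big(\mathcal A_d,\mathcal C(t,d)\big)\,\bar x(t,d).$$
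Choose one that holds as an initial step. Continue right to edge $4$ in the first case, and left to edge $1$ in the second. At most two further steps are needed, which is possible since $d\ge3$.

We now have $2d-3$ runs. The value $j+t$ is constant along a right run and differs between right runs. The same is true of $j-t$ for left runs. So no step is used twice, and each run has a fixed parity of $j+t$. At least $d-1$ runs share a parity.

For each $j$, exactly one of $(t,j)$ and $(t+1,j)$ has that parity. The steps of these runs at $e_t$ are therefore distinct links in a single chain of partitions, from $\mathcal A_d$ down to depth $1$. Applying the budget at $e_1,e_2,e_3$ gives $\eta^{-(d-1)}\lesssim M^3$. This is (4) with $a=3/(d-1)$. ∎

This completes the proof of Theorem 3.1.

## 4 Limits on Revising Requirements Epistemically

A *revision* reverses the labels on a set of worlds so that some supervision makes no error. Its weight is the measure of that set. In the tree-shaped plants of Section 2.1, it changes the legality of terminal states.

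The lightest revision has weight $\mathrm{opt}$. Indeed, a normal supervision or its mirror image always has a defined result, so reversing the labels where it errs is a revision. Conversely, a supervision that meets a revised requirement errs only on the reversed set.

Let $\mathrm{rev}_d$ be the least weight of a revision whose set is defined by a formula of depth at most $d$.

**Proposition 4.1.** *In every structure, $\mathrm{err}_{d+2}\le\mathrm{rev}_d\le\mathrm{err}_d$.*

*Proof.* Take an optimal depth-$d$ supervision that is normal or the mirror image of a normal one. Its error set is a union of cells of $\mathcal A_d$. This gives the second inequality.

For the first, apply Proposition 3.3, or its mirror image, to the revised structure with $\varepsilon=0$ and $2n\theta<\min_w\mu(w)$. The resulting policy meets the revised requirement exactly. The revised label is a formula of depth at most $d$ in the original structure, so the policy has depth $d+2$ there. ∎

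Consequently, formulae can always describe a revision within a factor $n^2-n+1$ of the lightest, and this factor cannot be lowered. Formulae of any fixed depth guarantee no constant factor.

**Example 4.2.** For $n=2$, the structure of Section 3.1 has six equally likely worlds. The bad ones are $(1,1),(2,3),(3,2)$, and the good ones are $(1,2),(2,1),(3,3)$. Making $\sigma$ legal at $(1,1)$ is a revision of weight $1/6$. However, all three bad worlds satisfy the same formulae, as do all three good ones. Every revision described by a formula has weight at least $1/2$.

**Example 4.3.** Knowledge alone does much worse than belief. Let $0<\varepsilon<1/2$, and give supervisor 1 two classes. One contains a good world of mass $(1-\varepsilon)/2$ and a bad world of mass $\varepsilon/2$. The other has these masses exchanged. The remaining supervisors observe nothing.

Then $\mathrm{opt}\le\varepsilon$. Every class contains both labels, so by induction the truth of a formula using only the operators $K_i$ depends only on the label. Each formula $K_i\phi$ is then constant. Supervisors acting on such formulae have error at least $1/2$, at any depth.

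## 5 Conclusion

We have measured what supervisors lose by acting on beliefs when conditional control cannot be exact. The worst-case loss is a factor $n^2-n+1$ at unrestricted depth and a power of $1/\varepsilon$ at each fixed depth of at least two. At depth two, replacing knowledge by strong belief already gives the best possible order of error. The same bounds, up to a shift of two in depth, govern revisions described by formulae.

The results concern one event, finitely many weighted situations, and the conditional fusion rule. For $n\ge3$ and $d\ge3$, we determined the gap between the exponent and one only up to an absolute constant factor. Its exact value remains open, as do the corresponding bounds for the deeper fusion rules of Kumar and Takai (2007).

## References

Aharoni, R., Holzman, R., Krivelevich, M. (1996). On a theorem of Lovász on covers in $r$-partite hypergraphs. *Combinatorica* 16.

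Barto, L., Butti, S. (2022). Weisfeiler-Leman invariant promise valued CSPs. *CP 2022*. arXiv:2205.04805.

Cieslak, R., Desclaux, C., Fawaz, A. S., Varaiya, P. (1988). Supervisory control of discrete-event processes with partial observations. *IEEE Trans. Automatic Control* 33(3).

Coupette, C., Lenzen, C. (2021). A breezing proof of the KMW bound. *SOSA 2021*. arXiv:2002.06005.

Ely, J. C., Pęski, M. (2006). Hierarchies of belief and interim rationalizability. *Theoretical Economics* 1.

Fagin, R., Halpern, J. Y. (1994). Reasoning about knowledge and probability. *J. ACM* 41(2).

Hella, L., et al. (2015). Weak models of distributed computing, with connections to modal logic. *Distributed Computing* 28.

Kajii, A., Morris, S. (1997). The robustness of equilibria to incomplete information. *Econometrica* 65(6).

Kuhn, F., Moscibroda, T., Wattenhofer, R. (2016). Local computation: Lower and upper bounds. *J. ACM* 63(2).

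Kumar, R., Takai, S. (2007). Inference-based ambiguity management in decentralized decision-making: Decentralized control of discrete event systems. *IEEE Trans. Automatic Control* 52(10).

Kun, G., O'Donnell, R., Tamaki, S., Yoshida, Y., Zhou, Y. (2012). Linear programming, width-1 CSPs, and robust satisfaction. *ITCS 2012*.

Mertens, J.-F., Zamir, S. (1985). Formulation of Bayesian analysis for games with incomplete information. *Int. J. Game Theory* 14.

Monderer, D., Samet, D. (1989). Approximating common knowledge with common beliefs. *Games and Economic Behavior* 1.

Ricker, S. L., Rudie, K. (2007). Knowledge is a terrible thing to waste: Using inference in discrete-event control problems. *IEEE Trans. Automatic Control* 52(3).

Ritsuka, K., Rudie, K. (2021). Do what you know: Coupling knowledge with action in discrete-event systems. arXiv:2108.02000.

Ritsuka, K., Rudie, K. (2022). A uniform approach to compare architectures in decentralized discrete-event systems. arXiv:2210.16511.

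Rudie, K., Wonham, W. M. (1992). Think globally, act locally: Decentralized supervisory control. *IEEE Trans. Automatic Control* 37(11).

Takai, S., Kumar, R. (2008). Synthesis of inference-based decentralized control for discrete event systems. *IEEE Trans. Automatic Control* 53(2).

Yin, X. (2026). Decentralized decision-making for finite-state systems over finite alphabets is undecidable. arXiv:2606.18126.

Yoo, T.-S., Lafortune, S. (2004). Decentralized supervisory control with conditional decisions: Supervisor existence. *IEEE Trans. Automatic Control* 49(11).
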